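# Hiding Among Isolated Trees: A Short Proof of Structural Anonymity in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Hay, Miklau, Jensen, Towsley and Li showed that large sparse Erdős–Rényi graphs resist re-identification by degree signatures of any fixed depth. We give a short, self-contained proof of a stronger statement: for edge probability $c/n$ with constant $c>1$, each fixed feasible signature is held by linearly many nodes with probability $1-O(1/n)$. The proof counts components isomorphic to a single tree, and its only probabilistic tool is Chebyshev's inequality.

The same idea proves their power-law theorem when the degree distribution has finite mean. For edge probability $c\log n/n$ with $c>1$, we prove the first part of their dense-graph theorem. We show that the second part, read uniformly over signatures, is false at depth two and true at depth three.

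## 1 Introduction

Removing the names from a social network leaves its structure in view. An adversary who knows how many friends a person has, and how many friends each of those friends has, can search the published graph for that pattern. The person is protected only if many nodes match.

Hay et al. [7] formalized this knowledge as a hierarchy of signatures $\mathcal H_0,\mathcal H_1,\dots$. We take their Theorem 1 as their main theorem: it covers every level of the hierarchy, and it is the template for their result on power-law graphs. It concerns Erdős–Rényi (ER) graphs with edge probability $c/n$, $c>1$. For each $i$, it says that the classes of nodes sharing an $\mathcal H_i$ signature (i) have expected size $\Theta(n)$, and (ii) have size $\Omega(n^\alpha)$ with high probability, for every $0<\alpha<1$.

Both the original argument and the modern one, through local convergence [8], determine the limiting distribution of a node's neighborhood and then control the dependence between neighborhoods. But the theorem needs only a lower bound, so we may choose which members of a class to count. We count those whose *entire component* is one fixed tree. Two components cannot overlap, so the dependence between them is a single explicit factor.

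The paper contains the following results:

- **Sparse Graphs** We prove (i) and (ii) for every fixed feasible signature, with $\Omega(n^\alpha)$ improved to $\Omega(n)$. We deduce (i) and (ii) for the class of a given target node. We also show that (ii) cannot hold for all nonempty classes simultaneously when $i\ge1$ (Section 3).
- **Power-Law Graphs** We apply the same idea to random graphs with power-law degrees of finite mean (Section 4.1).
- **Dense Graphs** For $p=c\log n/n$, $c>1$, we show that a typical $\mathcal H_2$ class has $n^{1-o(1)}$ nodes, contrary to the conclusion drawn in [7]. We prove that the expected sizes of the $\mathcal H_3$ classes tend to zero uniformly (Section 4.2).

The proof of the main theorem is all in Section 3.1. Its two ingredients are classical, and our contribution is the observation that they suffice. Section 5 reviews their sources.

## 2 Modeling structural knowledge

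Graphs are finite, simple and undirected. Following [7], the signature $\mathcal H_0(x)$ is the same for every node $x$, and $\mathcal H_i(x)$ is the multiset
$$\mathcal H_i(x)=\{\mathcal H_{i-1}(z): z\text{ adjacent to }x\}.$$
Thus $\mathcal H_1$ records a node's degree, and $\mathcal H_2$ records its neighbors' degrees. A node's signature depends only on its component.

**Definition 1 (Classes and candidates)** An $\mathcal H_i$ signature $s$ is *feasible* if some node of some graph has it. In a graph $G$, the *class* of $s$ is the set of nodes with signature $s$, and $N_s$ is its size. The *candidate set* $\mathrm{cand}_i(x)$ is the class of $\mathcal H_i(x)$.

*Example 1* A node of a triangle has $\mathcal H_2$ signature $\{2,2\}$. So does the middle node of a five-node path. Every component that is such a path therefore supplies a candidate for the triangle node.

The ER graph $G(n,p)$ has nodes $1,\dots,n$, and each pair is an edge independently with probability $p$. We write *whp* for "with probability tending to one as $n\to\infty$." Logarithms are natural.

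## 3 Risk assessment for sparse graphs

### 3.1 Anonymity through isolated trees

Example 1 illustrates the general case. Every signature can be imitated by a tree, and a sparse random graph has many isolated copies of that tree.

**Theorem 1 (Sparse ER random graphs)** *Fix $c>1$, $i\ge0$ and a feasible $\mathcal H_i$ signature $s$. There is a constant $\gamma>0$ such that, in $G(n,c/n)$,*
$$P[N_s\ge\gamma n]=1-O(1/n).$$
*In particular, (i) $E[N_s]=\Theta(n)$, and (ii) whp $N_s=\Omega(n^\alpha)$ for every $0<\alpha\le1$.*

**Lemma 1 (Unfolding)** *Every feasible $\mathcal H_i$ signature is the signature of a node of a finite tree.*

*Proof* Let $s=\mathcal H_i(x)$ in a graph $F$. The nodes of the tree $T$ are the walks in $F$ that start at $x$, have length at most $i$, and never immediately reverse a step. Each walk is joined to its one-step extensions. If a walk $w$ has length less than $i$, then taking endpoints maps the neighbors of $w$ in $T$ bijectively onto the neighbors of its endpoint in $F$.

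By induction on $j$, a walk of length at most $i-j$ therefore has the same $\mathcal H_j$ signature in $T$ as its endpoint has in $F$. Taking $j=i$ shows that the walk of length zero has signature $s$. $\square$

**Lemma 2 (Isolated trees)** *Let $T$ be a tree with $t$ nodes, let $c>1$ and $n\ge2ct^2$, and put $\gamma_t=(te^{2c})^{-t}$. The probability that $G(n,c/n)$ has fewer than $\gamma_tn/2$ components isomorphic to $T$ is at most*
$$\frac{4}{\gamma_tn}+\frac{16ct^2}{n}.$$

*Proof* Put $p=c/n$ and $q=1-p$. Since $p\le1/2$, we have $q\ge e^{-2p}$. On each $t$-element set $A$ of nodes, fix one copy of $T$, and let $E_A$ be the event that this copy is a component of $G$. Let $X$ count the events that occur, and put $\mu=E[X]$.

The event $E_A$ prescribes the state of each pair meeting $A$: exactly $t-1$ pairs are present, and at most $tn$ are absent. Hence
$$\mu\ge\binom nt p^{t-1}q^{tn}\ge\Big(\frac nt\Big)^tn^{1-t}e^{-2ct}=\gamma_tn .$$

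If distinct sets $A$ and $B$ intersect, they cannot both be components. If they are disjoint, the only pairs prescribed by both events are the $t^2$ absent pairs between them, so $P[E_A\cap E_B]=q^{-t^2}P[E_A]P[E_B]$. Thus $E[X^2]\le\mu+q^{-t^2}\mu^2$, and Chebyshev's inequality gives
$$P[X<\mu/2]\le\frac4\mu+4\big(e^{2ct^2/n}-1\big)\le\frac4{\gamma_tn}+\frac{16ct^2}{n}.\qquad\square$$

*Proof of Theorem 1* Take the tree $T$ that Lemma 1 gives for $s$. Each component isomorphic to $T$ contains a node with signature $s$, so Lemma 2 gives the probability bound with $\gamma=\gamma_t/2$. This bound implies (ii), and together with $N_s\le n$ it implies (i). $\square$

### 3.2 Which classes are large

Like the proof in [7], Theorem 1 fixes a signature and lets $n$ grow. One may instead fix a target node, whose signature is random. That form of the theorem follows quickly.

**Corollary 1 (A given target)** *Fix $c>1$, $i\ge0$ and a node $x$ of $G(n,c/n)$. Then $E|\mathrm{cand}_i(x)|=\Theta(n)$. For every sequence $m=o(n)$, whp $|\mathrm{cand}_i(x)|\ge m$.*

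*Proof* Fix any feasible $s_0$. By symmetry and Theorem 1,
$$E|\mathrm{cand}_i(x)|=\frac1nE\sum_sN_s^2\ge\frac{E[N_{s_0}]^2}{n}=\Omega(n).$$

Counting paths shows that the expected number of nodes within distance $i$ of $x$ is at most $B=1+c+\dots+c^i$. So for any fixed $r$, there are at most $r$ such nodes with probability at least $1-B/r$. The subgraph they induce, rooted at $x$, determines $\mathcal H_i(x)$. On this event, $\mathcal H_i(x)$ therefore lies in a finite set of feasible signatures that does not depend on $n$. By Theorem 1, whp all of their classes have size at least $m$. Hence $\limsup_nP[|\mathrm{cand}_i(x)|<m]\le B/r$, and $r$ is arbitrary. $\square$

A third reading of (ii) would require all nonempty classes to be large simultaneously. This is false for every $i\ge1$ and $0<\alpha<1$. Choose $\beta\in(1-\alpha,1)$ and put $k=\lfloor\beta\log n/\log\log n\rfloor$. Then $\gamma_{k+1}=n^{-\beta+o(1)}$, so Lemma 2, applied to a star, shows that whp some node has degree $k$. The expected number of such nodes is at most $nc^k/k!=n^{1-\beta+o(1)}$. By Markov's inequality, whp their classes have size $o(n^\alpha)$.

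## 4 Risk assessment for other random graphs

We now turn to the other two theorems proved in [7]. Nothing in Section 3 depends on this section.

### 4.1 Power-law graphs

In the power-law random graph [1], as used in [7], each node independently draws a number of half-edges from a distribution $\rho$. The half-edges are paired uniformly at random, with one left over if their number is odd. Loops and repeated edges are then removed.

We assume that $\rho(k)>0$ for all $k\ge1$, and that $\rho$ has finite mean. This is the setting of constant average degree considered in [7], and it includes every power law with exponent greater than two.

**Theorem 2 (Power-law random graphs)** *Fix such a $\rho$ and a feasible $\mathcal H_i$ signature $s$. If $\rho(0)=0$, assume that $s$ is the signature of a non-isolated node. Then whp the sampled degrees satisfy $E[N_s\mid\text{degrees}]=\Theta(n)$.*

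*Proof* The case $i=0$ is trivial. Otherwise, take the tree $T$ from Lemma 1, with $t$ nodes. Every degree occurring in $T$ has positive probability under $\rho$. By the law of large numbers, there are constants $a,b>0$ such that whp each of these degrees is drawn at least $an$ times, and there are at most $bn$ half-edges.

There are then at least $(an-t)^t$ degree-preserving injections of $T$ into the node set. For each, fix $t-1$ pairs of half-edges that realize $T$ on its image. These pairs are all formed with probability at least $(bn)^{-(t-1)}$, in which case the image is a component. Each component arises from at most $t!$ injections, so
$$n\ge E[N_s\mid\text{degrees}]\ge\frac{(an-t)^t}{t!\,(bn)^{t-1}}=\Omega(n).\qquad\square$$

### 4.2 Dense Erdős–Rényi graphs

For $p=c\log n/n$ with $c>1$, Theorem 2 of [7] makes two claims. The first is that whp the size of a node's $\mathcal H_1$ class tends to infinity. The second is that the expected sizes of the $\mathcal H_2$ classes tend to zero.

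For a fixed signature, the second claim is immediate but says nothing about re-identification: the expected number of nodes of any fixed degree $k$ is already $O(n^{1-c}\log^kn)$. The argument in [7] concerns signatures that vary with $n$, and in that sense the claim is false. Its last bound on the probability of a signature drops a factor $k^k$, where $k$ is the node's degree. The claim becomes true one level higher.

**Theorem 3 (Dense ER random graphs)** *Fix $c>1$ and a node $x$ of $G(n,c\log n/n)$.*

1. *Whp $|\mathrm{cand}_1(x)|\ge|\mathrm{cand}_2(x)|\ge n^{1-o(1)}$. The maximum of $E[N_s]$ over $\mathcal H_2$ signatures is $n^{1-o(1)}$.*
2. *The maximum of $E[N_s]$ over $\mathcal H_3$ signatures tends to zero.*

We use three Chernoff bounds [11, Chapter 4] for a binomial variable $Y$ with mean $\mu$:

- $P[|Y-\mu|\ge a]\le2e^{-a^2/(3\mu)}$ for $0<a<\mu$;
- $P[Y\ge a]\le2^{-a}$ for $a\ge6\mu$;
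- $P[Y\le\eta\mu]\le e^{-(1-\eta+\eta\log\eta)\mu}$ for $0<\eta<1$. For $\eta=1/2$, this is at most $e^{-0.15\mu}$.

*Proof* Write $d=np=c\log n$, and let $n$ be large.

*Part 1.* Whp $x$ has degree at most $2d$. Given that $z$ is adjacent to $x$, its degree is distributed as $1+\mathrm{Bin}(n-2,p)$. So the expected number of neighbors of $x$ whose degree differs from $d$ by more than $d^{2/3}$ is at most $de^{-\Omega(d^{1/3})}=o(1)$. A multiset is specified by its multiplicities. Hence whp $\mathcal H_2(x)$ lies in a deterministic set $S$ with
$$|S|\le(2d+1)^{2d^{2/3}+1}=n^{o(1)}.$$
It follows that $\sum_{s\in S}E[N_s]=(1-o(1))n$, which gives the claim about expectations.

In any graph, the classes with signature in $S$ and size below $n/(|S|\log n)$ together contain at most $n/\log n$ nodes. By symmetry, $x$ is one of these nodes with probability at most $1/\log n$. Finally, $\mathrm{cand}_2(x)\subseteq\mathrm{cand}_1(x)$.

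*Part 2.* We show that $P[\mathcal H_3(x)=s]=o(1/n)$ uniformly in $s$. Let $L_1$ and $L_2$ be the sets of nodes at distance one and two from $x$. Let $R$ contain all remaining nodes other than $x$, and put $k=|L_1|$. For $z\in L_1$, let $U_z$ be the set of nodes of $L_2$ whose only neighbor in $L_1$ is $z$. Call $z$ *rich* if $|U_z|\ge d/3$.

Fix $\eta\in(0,1)$ with $c(1-\eta+\eta\log\eta)>1$. We claim that, with probability $1-o(1/n)$,
$$k\le6d,\quad\text{all }|U_z|\le6d,\quad|R|\ge n/2,\quad\text{and at least }\eta d/2\text{ nodes are rich.}\tag{1}$$

All degrees are at most $6d$ except with probability $n2^{-6d}=o(1/n)$, which gives the first three conditions. By the choice of $\eta$, we have $k\ge\eta d-1$ except with probability $o(1/n)$.

Now condition on $L_1$, with $k\le6d$. For any seven nodes of $L_1$, the sum of their $|U_z|$ is distributed as $\mathrm{Bin}(n-1-k,\,7p(1-p)^{k-1})$, with mean $(7-o(1))d$. If none of the seven is rich, this sum is below half its mean, which has probability at most $e^{-d}$. So at most six nodes of $L_1$ fail to be rich, except with probability $(6d)^7e^{-d}=o(1/n)$. This proves the claim.

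Reveal the pairs meeting $x$, and then those meeting $L_1$. They determine $R$, the sets $U_z$, and whether (1) holds. Suppose that it does. Next reveal all other pairs except those between $\bigcup_zU_z$ and $R$.

Conditionally, the degrees of the nodes of $\bigcup_zU_z$ are independent, each being a known constant plus a variable $Y\sim\mathrm{Bin}(|R|,p)$. Every neighbor of $z\in L_1$ outside $U_z$ has known degree. Hence the signatures $\mathcal H_2(z)$, $z\in L_1$, are conditionally independent, and $\mathcal H_2(z)$ determines the multiset of degrees in $U_z$.

Reduce these degrees modulo four. If $\zeta^4=1$ and $\zeta\ne1$, then $|1-p+p\zeta|^2\le1-p$, so $|E[\zeta^Y]|\le e^{-d/4}$. By Fourier inversion, each residue has probability at most $(1+3e^{-d/4})/4$. For a rich $z$, put $m=|U_z|\in[d/3,6d]$. Any given value of $\mathcal H_2(z)$ fixes the four residue counts. By Stirling's formula, its probability is at most
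$$\Big(\frac{1+3e^{-d/4}}4\Big)^m\max_{m_0+\dots+m_3=m}\binom{m}{m_0,m_1,m_2,m_3}=O(d^{-3/2}).$$

If $\mathcal H_3(x)=s$, then $s$ has at most $6d$ elements, and every rich $z$ has $\mathcal H_2(z)\in s$. For an absolute constant $C$, the conditional probability of this is at most $(Cd^{-1/2})^{\eta d/2}=o(1/n)$. $\square$

### 4.3 Discussion

The proof of Theorem 1 is short because it counts only part of each class. It does not identify the limit of $N_s/n$, and the candidates it finds lie outside the giant component. The theorem of [7] asks for neither the limit nor the location of the candidates. A data owner who publishes only the largest component would need a further argument.

## 5 Related work

### 5.1 Other proofs for sparse graphs

Hay et al. [7] use a Poisson limit for degrees, the fact that neighborhoods are usually trees, and the limiting probability of each tree. They note in one sentence that a tree can be built from any consistent signature, which is the content of Lemma 1. For concentration, they assert that the degrees of $n^\alpha$ nodes become independent, apply a Chernoff bound, and treat $i\ge2$ by analogy. Our proof keeps the tree construction and replaces all the other steps by Lemma 2.

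The shortest complete earlier route that we know combines Lemma 1 with the local convergence in probability of $G(n,c/n)$ to a Poisson branching process [8, Theorem 2.18]. Pluska and Malhotra [12] study local limits directly in terms of color refinement, which is another name for the $\mathcal H_i$ hierarchy. Local convergence yields the exact limit of $N_s/n$, but the work then lies in the convergence theorem. One must compute the limiting law of a neighborhood and control pairs of neighborhoods that may overlap. Counting components requires neither step, and it needs no estimate on cycles.

### 5.2 Sources of the ingredients

The tree in Lemma 1 is a truncated universal cover. Its connection with color refinement goes back to Angluin [2]; see Krebs and Verbitsky [10, Lemma 2.6]. We need only the easy direction of that connection.

The counting of isolated trees is due to Erdős and Rényi [5]. The second-moment calculation in Lemma 2 is standard. Johnston et al. [9, Lemma 3.2] use it for path components, to show that certain sparse random graphs cannot be reconstructed from their neighborhoods.

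### 5.3 Signatures in denser graphs

Czajka and Pandurangan [4] showed that $\mathcal H_2$ distinguishes all nodes at sufficiently large polylogarithmic average degree. Gaudio, Rácz and Sridhar [6] and Johnston et al. [9] showed that whp some depth-two neighborhoods coincide when $np=o(\log^2n/(\log\log n)^3)$. Part 1 of Theorem 3 is a coarse version of the counting argument in [6].

The use of residues in Part 2 comes from Babai and Kučera [3] and from [6]. The latter paper proves that whp all depth-three signatures are distinct in our dense regime, so the qualitative warning of [7] about dense graphs stands.

## 6 Conclusion

We have derived the sparse-graph anonymity theorem of Hay et al. from two elementary facts: every feasible signature occurs in a tree, and every fixed tree whp occurs as a component of $G(n,c/n)$ linearly many times. The argument improves the high-probability bound for a fixed signature from $\Omega(n^\alpha)$ to $\Omega(n)$. Its expectation bound carries over to power-law graphs of finite mean degree. At edge probability $c\log n/n$ with $c>1$, expected class sizes first vanish uniformly at depth three.
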